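\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Eg}{\mathcal{E}_{\mathrm{guid}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Reliable Classifier Guidance via \\ a Bounded Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier guidance steers a diffusion model with the logarithmic gradient of a classifier, although cross-entropy training only fits the classifier's values. Sahu, Banerjee and Wu proved that, for bounded data in $\R^d$, a smooth classifier with conditional KL divergence $\varepsilon^2$ has guidance mean squared error $\widetilde O(d\varepsilon)$.

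We give a one-page proof of their theorem. We integrate by parts against $\tanh(u/2)$, where $u$ is the log-ratio of the true and predicted label probabilities. The KL divergence controls this function in $L^2$, so one application of the Cauchy--Schwarz inequality finishes the argument. The proof needs neither bounded data nor uniform derivative bounds. It also removes the logarithms in the accuracy, the radius and the noise level, and improves the dependence on the label prior. An example shows that the resulting bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

\emph{Score-based diffusion models} \cite{ho,song} produce samples by reversing a process that adds Gaussian noise to data. \emph{Classifier guidance} \cite{song,dhariwal} turns such a model into a sampler for a given label $y$. It adds the field $\nabla\log\hat p_t(y\mid x)$ to the score, where $\hat p_t$ is a classifier trained on noisy data to approximate the true label probabilities $p_t$. Training with the cross-entropy loss makes the conditional Kullback--Leibler (KL) divergence between $p_t$ and $\hat p_t$ small. The sampler, however, needs a small mean squared error (MSE) between their logarithmic gradients.

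Sahu, Banerjee and Wu \cite{sbw} showed that the first property does not imply the second in general. Their main theorem \cite[Theorem 3.3]{sbw} says that it does for smooth classifiers. For data in a ball of radius $R$ in $\R^d$, noise variance $\sigma_t^2$, label prior $\alpha$ and conditional KL at most $\varepsilon^2$, they bound the guidance MSE by
\begin{equation}\label{eq:sbw}
\Eg(t,y)\le \frac{C_0\,\varepsilon}{\sigma_t^2\,\alpha}\Big(d+\log\frac{R^2+d}{\sigma_t^2}+\log\frac1\varepsilon+\log\frac1\alpha\Big).
\end{equation}
Their proof integrates by parts against $u=\log p_t(y\mid\cdot)-\log\hat p_t(y\mid\cdot)$. It bounds $u$ in $L^1$ using the chain rule for KL, data processing and Pinsker's inequality. An $L^1$ bound must be paired with a bounded factor, so each integral is split into a good and a bad event. The bad events require a global growth estimate for $u$, and the splitting level is tuned at the end. Nine supporting statements are used along the way. This suggests two questions.
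\begin{enumerate}
\item[Q1] Is there a direct proof, with no splitting of integrals and no growth estimate?
\item[Q2] Which of the factors in \eqref{eq:sbw} are needed?
\end{enumerate}

\subsection{Our contributions}

\paragraph{A bounded test function gives a short proof.}
We integrate by parts against
\[
w=\tanh\frac u2=\frac{p_t(y\mid\cdot)-\hat p_t(y\mid\cdot)}{p_t(y\mid\cdot)+\hat p_t(y\mid\cdot)}
\]
in place of $u$. A one-line pointwise inequality bounds $w$ in $L^2$ by the square root of the conditional KL. Since $\tanh'=1-\tanh^2$, the error made by replacing $u$ with $2w$ is itself a multiple of $w$. The guidance MSE is therefore \emph{equal} to $\E[wF]$, where $F$ is controlled by first and second logarithmic derivatives, and Cauchy--Schwarz applies. The $L^1$ estimate, the splitting, the growth estimate and the tuning all disappear.

\paragraph{The short proof gives the optimal bound.}
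When the tail condition of \cite{sbw} holds below a numerical threshold, we obtain
\[
\Eg(t,y)\lesssim\frac{\varepsilon}{\sigma_t^2\sqrt\alpha}\Big(d+\log\frac1\alpha\Big)
\]
for every data distribution. For $\alpha\le1/2$ and $\varepsilon\le\sqrt\alpha$, this is sharp in $\varepsilon$, $d$, $\sigma_t$ and $\alpha$ simultaneously.

\subsection{Related work}

\paragraph{Guarantees for classifier guidance.}
The closest work is \cite{sbw}, and we know of no other proof of \eqref{eq:sbw}. We keep three of its ideas: integration by parts under the class-conditional law, the use of Tweedie's formula and Jensen's inequality to control the true densities, and a sinusoidal perturbation for the lower bound. Earlier conditions under which the values of a classifier control its gradient appear in \cite{ma}, for densities bounded above and below on a compact set, and in \cite[Appendix B]{oertell}, for classifiers built from a reward. Other work changes the training objective so that it controls derivatives \cite{chang,xie}.

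\paragraph{Score error and Hellinger distance.}
For two Gaussian location mixtures, the squared score error is bounded by the squared Hellinger distance up to logarithms, after regularization \cite{jiang,saha} or under conditions on the mixing laws \cite{chenwu}. Those results use the analytic structure of both densities. They do not apply to a classifier with only two controlled derivatives, for which the rate is slower.

\paragraph{Bounded test functions.}
Testing an elliptic equation against a bounded function of its solution is a classical device; see for example \cite{boccardo}. The expression $(a-b)^2/(a+b)$ in our proof defines the triangular discrimination, whose comparison with the Hellinger and KL divergences is also classical \cite{topsoe}. Our contribution is to observe that $\tanh(u/2)$ connects these two facts and settles the guidance problem directly.

\subsection{Organization}
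Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the statements. Their proofs are in Appendix~\ref{app:main}. Two standard calculus facts are proved in Appendix~\ref{app:lemmas}. No result of \cite{sbw} is used.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Derivatives are taken in $x\in\R^d$. We write $\Delta=\mathrm{Tr}\,\nabla^2$ for the Laplacian, $\nabla\cdot$ for the divergence and $\|\cdot\|_2$ for the Euclidean norm. For a density $q$, the symbols $\E_q$ and $\PP_q$ refer to $x\sim q$, and $\|f\|_{L^2(q)}=(\E_qf^2)^{1/2}$. The relation $\lesssim$ hides a numerical constant.

\subsection{Information-theoretic quantities}
For probability vectors $P$ and $Q$, let $\KL(P\,\|\,Q)=\sum_iP_i\log(P_i/Q_i)$. The inequality $-\log s\ge2(1-\sqrt s)$, applied with $s=Q_i/P_i$, gives the usual comparison with the Hellinger distance:
\begin{equation}\label{eq:hellinger}
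\KL(P\,\|\,Q)\ge2\sum_i\big(P_i-\sqrt{P_iQ_i}\big)=\sum_i\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2 .
\end{equation}

\subsection{Diffusion models and classifier guidance}
Let $(X_0,Y)\sim P_{\rm data}$, with $X_0\in\R^d$ and $Y$ in a finite label set. At a time $t>0$, the Ornstein--Uhlenbeck forward process can be written as
\[
X_t=\lambda_tX_0+\sigma_tZ,\qquad \lambda_t=e^{-t},\qquad\sigma_t^2=1-e^{-2t},
\]
where $Z\sim\mathcal N(0,I_d)$ is independent of $(X_0,Y)$. Let $p_t(x)$ be the density of $X_t$, let $p_t(x\mid y)$ be its density given $Y=y$, and let $p_t(\cdot\mid x)$ be the law of $Y$ given $X_t=x$. A classifier assigns to each $x$ a probability vector $\hat p_t(\cdot\mid x)$ on the labels. Its guidance MSE is
\[
\Eg(t,y)=\E_{x\sim p_t(\cdot\mid y)}\big\|\nabla\log p_t(y\mid x)-\nabla\log\hat p_t(y\mid x)\big\|_2^2 .
\]
We measure the roughness of a positive function $f\in C^2(\R^d)$ at the noise scale by the function
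\[
S(f)=\sigma_t^2\big(\|\nabla\log f\|_2^2+|\Delta\log f|\big).
\]

\section{Main results}\label{sec:main}

\subsection{Conditional KL controls the guidance error of a smooth classifier}

We work at a single time $t$. The theorem of \cite{sbw} is stated on a time grid, but its hypotheses and conclusion concern each grid point separately.

\begin{theorem}\label{thm:main}
Let $P_{\rm data}$ be arbitrary. Fix $t>0$ and a label $y$ with $\alpha=P_{\rm data}(y)>0$. Let $C>0$, $\eta_0\in(0,1]$ and $\varepsilon\ge0$, and suppose that:
\begin{enumerate}
\item The function $x\mapsto\hat p_t(y\mid x)$ is positive and of class $C^2$.
\item For every $\eta\in(0,\eta_0]$, each of the inequalities
\[
\|\nabla\log\hat p_t(y\mid x)\|_2\le\frac{C\sqrt{d+\log(1/\eta)}}{\sigma_t},\qquad
|\Delta\log\hat p_t(y\mid x)|\le\frac{C\,(d+\log(1/\eta))}{\sigma_t^2}
\]
holds with probability at least $1-\eta/\alpha$ over $x\sim p_t(\cdot\mid y)$.
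\item $\E_{x\sim p_t}\big[\KL\big(p_t(\cdot\mid x)\,\|\,\hat p_t(\cdot\mid x)\big)\big]\le\varepsilon^2$.
\end{enumerate}
Then, with $K=C^2+C+8$,
\begin{equation}\label{eq:main}
\Eg(t,y)\le\frac{51K\,\varepsilon}{\sigma_t^2\sqrt\alpha}\Big(d+\log\frac1{\alpha\eta_0}\Big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof-main}.
\end{proof}

Assumptions 1--3 are among the hypotheses of \cite[Theorem 3.3]{sbw}. That theorem also assumes $\varepsilon\le\alpha/\sqrt2$ and
\begin{equation}\label{eq:extra}
\|X_0\|_2\le R,\qquad
\sup_x\|\nabla\log\hat p_t(y\mid x)\|_2\le\frac{2\lambda_tR}{\sigma_t^2},\qquad
\sup_x|\Delta\log\hat p_t(y\mid x)|\le\frac{2\lambda_t^2R^2}{\sigma_t^4},
\end{equation}
none of which is needed for \eqref{eq:main}. It imposes Assumption 2 for ``sufficiently small'' $\eta$, without naming the threshold. If $\eta_0$ is a numerical constant, \eqref{eq:main} implies \eqref{eq:sbw} at once. The threshold may even be polynomially small in all the parameters.

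\begin{corollary}[Theorem 3.3 of \cite{sbw}]\label{cor:sbw}
Let $R\ge0$ and $\varepsilon\le1$, and put $\theta=\varepsilon\alpha\sigma_t^2/(R^2+d)$. Suppose that Assumptions 1--3 hold with $\eta_0\ge c\,\theta^m$, for constants $c\in(0,1]$ and $m\ge0$. Then \eqref{eq:sbw} holds with $C_0=51K(m+1+\log(1/c))$.
\end{corollary}

\begin{proof}
If $\varepsilon=0$, then $\Eg(t,y)=0$ by \eqref{eq:main}. Otherwise the bracket in \eqref{eq:sbw} equals $d+\log(1/\theta)$. Since $\theta\le\alpha$, the bracket in \eqref{eq:main} is at most $d+\log(1/c)+(m+1)\log(1/\theta)$. Now use $d\ge1$ and $\sqrt\alpha\ge\alpha$.
\end{proof}

\begin{remark}
The proof in \cite{sbw} applies Assumption 2 at the level
\[
\eta=\min\Big\{\frac{\sigma_t^8\varepsilon^2}{R^4(R^2+d)^2\alpha},\ \frac{\sigma_t^4\alpha}{R^2(R^2+d)}\Big\}\ge\theta^4 .
\]
Thus Corollary~\ref{cor:sbw} covers every threshold that their proof allows. Some restriction on the threshold is necessary; see Remark~\ref{rem:threshold}.
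\end{remark}

\subsection{Rate optimality}

The dependence on $\varepsilon$ alone is shown to be optimal in \cite[Theorem 3.7]{sbw}. Choosing the amplitude and frequency in an example of the same kind matches \eqref{eq:main} in every parameter. This result plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $t>0$, $B>0$, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,\sqrt\alpha]$. Let $X_0$ have any law on $\R^d$, and let $Y$ be an independent binary label with $P_{\rm data}(y)=\alpha$. Some classifier satisfies Assumptions 1 and 3, obeys
\[
\sigma_t^2\|\nabla\log\hat p_t(y\mid x)\|_2^2\le B\quad\text{and}\quad\sigma_t^2|\Delta\log\hat p_t(y\mid x)|\le B\quad\text{for all }x,
\]
and has $\Eg(t,y)\ge\varepsilon B/(51\sigma_t^2\sqrt\alpha)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof-lower}.
\end{proof}

Take $B=d+\log(1/\min\{\alpha,\eta_0\})$. Assumption 2 then holds with $C=1$, because it is vacuous for $\eta\ge\alpha$. Since $B$ is at least half of the bracket in \eqref{eq:main}, the two bounds agree up to a numerical factor.

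\begin{remark}\label{rem:threshold}
Take instead $\|X_0\|_2=R$ and $B=\lambda_t^2R^2/\sigma_t^2$. Then \eqref{eq:extra} holds, and so does Assumption 2 with $C=1$ and $\eta_0=e^{-B}$. As $R\to\infty$ with the other parameters fixed, the guidance MSE grows at least like $R^2$, while the right side of \eqref{eq:sbw} grows like $\log R$. Hence \eqref{eq:sbw} cannot hold with a numerical $C_0$ if the threshold may depend arbitrarily on the instance.
\end{remark}

\subsection{Implications for conditional sampling}

The classifier enters the sampling analysis of \cite{sbw} through a weighted sum of guidance errors. Theorem~\ref{thm:main} sharpens their bound on this sum \cite[Lemma 3.6]{sbw}.

\begin{corollary}
Let $s_0>s_1>\dots>s_N>0$ be times whose gaps $\tau_k=s_k-s_{k+1}$ satisfy $\tau_k\le\kappa\min\{1,s_{k+1}\}$. Suppose that Assumptions 1--3 hold at each $s_k$ with $k<N$, with accuracy $\varepsilon_k$ and common constants $C$ and $\eta_0$. Then
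\[
\sum_{k=0}^{N-1}\tau_k\,\Eg(s_k,y)\le\frac{102K\kappa}{\sqrt\alpha}\Big(d+\log\frac1{\alpha\eta_0}\Big)\sum_{k=0}^{N-1}\varepsilon_k .
\]
\end{corollary}

\begin{proof}
Since $1-e^{-2s}\ge\frac12\min\{1,s\}$, we have $\tau_k\le2\kappa\sigma_{s_k}^2$. Multiply \eqref{eq:main} by $\tau_k$ and sum.
\end{proof}

\section{Conclusion}

Cross-entropy control of the guidance error follows from one integration by parts against a bounded function, together with Cauchy--Schwarz. The argument applies to unbounded data, an extension proposed in \cite{sbw}, and it gives the optimal bound. It uses the tail condition on the classifier only to bound the second moment of $S(\hat p_t(y\mid\cdot))$. The key estimate \eqref{eq:key} therefore also applies to classifiers whose derivatives have heavier tails.

\newpage
\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof-main}

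Write $\sigma=\sigma_t$, $p(x)=p_t(x)$, $q(x)=p_t(x\mid y)$, $h(x)=p_t(y\mid x)$ and $\hat h(x)=\hat p_t(y\mid x)$. Bayes' rule reads $q=ph/\alpha$, and all four functions are positive and $C^2$. Put
\[
u=\log\frac h{\hat h},\qquad w=\tanh\frac u2=\frac{h-\hat h}{h+\hat h},\qquad M=S(p)+S(q)+S(\hat h).
\]
We must bound $\Eg(t,y)=\E_q\|\nabla u\|_2^2$.

\paragraph{The test function is small.}
By \eqref{eq:hellinger}, at every $x$,
\[
hw^2\le\frac{(h-\hat h)^2}{h+\hat h}\le2\Big(\sqrt h-\sqrt{\hat h}\Big)^2\le2\KL\big(p_t(\cdot\mid x)\,\|\,\hat p_t(\cdot\mid x)\big).
\]
Integrating against $p/\alpha$ and using Assumption 3 gives
\begin{equation}\label{eq:w}
\E_qw^2\le2\varepsilon^2/\alpha .
\end{equation}

\paragraph{The derivatives are square integrable.}
Let $f\in\{p,q\}$. Lemma~\ref{lem:gauss} and $q\le p/\alpha$ give $\E_qe^{S(f)/4}\le e^d/\alpha$. By Markov's inequality, $\PP_q\big(S(f)>4(d+\log(1/\eta))\big)\le\eta/\alpha$. A union bound with Assumption 2 yields
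\[
\PP_q\big(M>K(d+\log(1/\eta))\big)\le4\eta/\alpha\qquad\text{for }0<\eta\le\eta_0 .
\]
Set $D=d+\log(1/(\alpha\eta_0))\ge1$. Substituting $\eta=\alpha\eta_0e^{-r}$ gives $\PP_q(M/K-D>r)\le4e^{-r}$ for all $r\ge0$. Hence $\E_q(M/K-D)_+^2\le\int_0^\infty8re^{-r}\,\dd r=8$, and
\begin{equation}\label{eq:M}
\|M\|_{L^2(q)}\le K(D+\sqrt8)\le4KD .
\end{equation}

\paragraph{Integration by parts.}
Since $2\nabla w=(1-w^2)\nabla u$, the product rule gives
\begin{equation}\label{eq:div}
\nabla\cdot(2qw\nabla u)=q\big(\|\nabla u\|_2^2-wF\big),\qquad
F=w\|\nabla u\|_2^2-2\Delta u-2\langle\nabla\log q,\nabla u\rangle .
\end{equation}
From $u=\log\alpha+\log q-\log p-\log\hat h$ and the definition of $M$,
\[
\sigma^2\|\nabla u\|_2^2\le3M,\qquad\sigma^2|\Delta u|\le M,\qquad\sigma^2\|\nabla\log q\|_2^2\le M .
\]
As $|w|\le1$, it follows that $\sigma^2|F|\le(3+2+2\sqrt3)M\le9M$. By \eqref{eq:M}, the $C^1$ field $2qw\nabla u$ and its divergence are therefore integrable, so \eqref{eq:div} integrates to zero (Lemma~\ref{lem:div}). Cauchy--Schwarz and \eqref{eq:w} now give
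\begin{equation}\label{eq:key}
\E_q\|\nabla u\|_2^2=\E_q[wF]\le\frac{9\sqrt2\,\varepsilon}{\sigma^2\sqrt\alpha}\,\|M\|_{L^2(q)} .
\end{equation}
Inserting \eqref{eq:M} proves \eqref{eq:main}, because $36\sqrt2<51$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:proof-lower}

\paragraph{The classifier.}
By independence, $p_t(y\mid x)=\alpha$ and $p_t(x\mid y)=p_t(x)$. Put $a=\varepsilon/\sqrt{8\alpha}\le1/2$ and $\omega^2=B/(4a\sigma_t^2)$. Since $\sin^2+\cos^2=1$, we can choose $\psi\in\{\sin,\cos\}$ with $\E_{p_t}[\psi'(\omega x_1)^2]\ge1/2$. Give the label $y$ the probability
\[
\hat h(x)=\alpha\big(1+a\psi(\omega x_1)\big)\in[\alpha/2,\,3/4],
\]
and give the other label the probability $1-\hat h(x)$.

\paragraph{Accuracy and smoothness.}
By $\log s\le s-1$, the conditional KL at each $x$ is at most $(\hat h-\alpha)^2/(\hat h(1-\hat h))\le8\alpha a^2=\varepsilon^2$. Differentiation gives $\|\nabla\log\hat h\|_2^2\le4a^2\omega^2$ and $|\Delta\log\hat h|\le2a\omega^2+4a^2\omega^2$. Both bounds are at most $4a\omega^2=B/\sigma_t^2$.

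\paragraph{Guidance error.}
The true guidance field is zero, and $1+a\psi\le3/2$. Therefore
\[
\Eg(t,y)=\E_{p_t}\Big[\frac{a^2\omega^2\psi'(\omega x_1)^2}{(1+a\psi(\omega x_1))^2}\Big]\ge\frac29a^2\omega^2=\frac{aB}{18\sigma_t^2}\ge\frac{\varepsilon B}{51\sigma_t^2\sqrt\alpha},
\]
as claimed. \qed

\section{Supporting lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:gauss}
Let $f$ be the density $p_t$ or $p_t(\cdot\mid y)$. Then $f$ is positive and smooth, and $\E_fe^{S(f)/4}\le e^d$.
\end{lemma}

\begin{lemma}\label{lem:div}
If $V$ is a $C^1$ vector field on $\R^d$, and both $V$ and $\nabla\cdot V$ are integrable, then $\int\nabla\cdot V\,\dd x=0$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:gauss}}

Conditioning on $Y=y$ changes only the law of $X_0$, so it suffices to treat $f=p_t$. The Gaussian kernel is positive and has bounded derivatives of every order. Hence $f$ is positive and smooth, and we may differentiate under the integral sign. With $\mu(x)=\E[Z\mid X_t=x]$ and $v(x)=\E[\|Z\|_2^2\mid X_t=x]$, this gives Tweedie's formulas
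\[
\sigma_t\nabla\log f=-\mu,\qquad\sigma_t^2\Delta\log f=\big(v-\|\mu\|_2^2\big)-d .
\]
Since $v\ge\|\mu\|_2^2$, we get $S(f)\le v+d$. By Jensen's inequality, $\E_fe^{S(f)/4}\le e^{d/4}\,\E e^{\|Z\|_2^2/4}=e^{d/4}2^{d/2}\le e^d$. \qed

\subsection{Proof of Lemma \ref{lem:div}}

Take a compactly supported $C^1$ function $\chi$ with $\chi(0)=1$. Then
\[
\int\chi(x/n)\,\nabla\cdot V(x)\,\dd x=-\frac1n\int\big\langle(\nabla\chi)(x/n),V(x)\big\rangle\,\dd x .
\]
As $n\to\infty$, the right side tends to zero, and the left side tends to $\int\nabla\cdot V\,\dd x$ by dominated convergence. \qed

\end{document}
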